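# Turnpikes Without Optimality – Early Exits Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-exit networks are trained on a weighted sum of the losses of all their exits. Optimal control explains their behavior through the turnpike phenomenon, but the available results assume that the nonconvex training problem is solved globally and that the data can be interpolated. We prove a turnpike theorem that needs neither assumption. With a group-lasso penalty and sufficiently strong weight decay, both uniform over the layers, every approximate stationary point whose objective is no larger than at the identity initialization has a turnpike. For suitable decaying exit weights, an exit within $\varepsilon$ of all deeper exits then occurs at a depth that does not depend on the depth of the network. The theorem holds for arbitrary data and for smooth residual architectures of any width, including transformers. Proximal gradient descent finds such a point in a number of steps polynomial in the depth, and the turnpike carries over to test data with a sample size independent of the depth. The proof rests on a discrete energy law that ties the squared norm of each block to the excess loss of the exit in front of it. We also show that the resulting depth scale is sharp and that neither part of the regularizer can be dropped.

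## 1 Introduction

Attaching classifiers to hidden layers lets a network stop as soon as its prediction is good enough [Lee et al., 2015; Teerapittayanon et al., 2016]. This saves computation only if training places the useful work in the first layers. Püttschneider et al. [2026] proposed the turnpike phenomenon as the reason why joint training does so. They read the exit losses as the stage cost of an optimal control problem and bound the number of poor exits independently of the depth $N$.

Their argument compares the trained network with a competitor. It needs a network whose training loss decays exponentially with depth, and it needs training to come within an $N$-independent distance of the global infimum. They leave three questions open: what happens under gradient-based training, what happens on test data, and how to verify the hypotheses for architectures such as transformers. Comparison with a competitor cannot settle the first question, because gradient methods only deliver stationary points.

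We show that, for a regularized joint objective, stationarity is enough. Consider exit weights $\gamma_k\propto k^{-\alpha}$ with $1<\alpha<2$, and write $L_k$ for the loss of exit $k$. At every stationary point that a descent method can reach from the identity initialization,

$$\frac1k\sum_{j=k}^{2k-1}L_j\;\le\;\min_{k\le l\le N}L_l+C\,k^{\alpha/2-1}\qquad\text{for all }k\le N/2,$$

where $C$ depends neither on $N$ nor on the data. Whatever loss the full network attains, a prefix of bounded length nearly attains it too. The proof does not linearize around the initialization, and all weights may be trained.

The contributions are as follows.

- A turnpike theorem for all approximate stationary points of bounded objective, with no assumption of reachability, dissipativity, convexity or overparameterization (Theorem 3.3).
- An energy law for discrete residual networks, with errors that are summable uniformly in the depth (Lemma A.2).
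- A guarantee for proximal gradient descent on test data (Theorem 3.5), together with bounds on the loss level of the turnpike (Proposition 3.6).
- A matching lower bound on the depth at which the turnpike starts, and local minima without a turnpike when either penalty is removed (Section 4).

## 2 Preliminaries

We first fix the class of networks and then recall the control-theoretic idea behind the proof.

### 2.1 Early-Exiting Residual Networks

An input $u$ with label $y$ is propagated by

$$x_0=V(u,\theta),\qquad x_{k+1}=\varphi(x_k,w_k),\quad k=0,\dots,N-1. \tag{1}$$

The trainable parameters are $\theta\in\Theta$ and $w_0,\dots,w_{N-1}$, and we set $P=\dim\theta+\dim w_0$. Exit $k$ has training loss $L_k=\mathbb E\,\ell(x_k,y)$, where $\mathbb E$ averages over the training set. We usually omit $y$. The norm $|\cdot|$ is Euclidean, and Frobenius for matrices.

**Assumption 2.1 (Smooth residual architecture).** Inputs lie in a compact set, labels lie in a finite set, and $\Theta$ is compact and convex. The maps $V$ and $\ell(\cdot,y)\ge0$ are $C^2$. The block $\varphi$ is $C^4$ and satisfies $\varphi(x,0)=x$. For every $r$, the states reachable at any depth with $\sum_k|w_k|\le r$ form a bounded set.

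This covers networks with untied inner weights and separate heads. Write an ordinary block as $h\mapsto B(h;W,A)$. Here $W$ collects the output projections of the residual branches and $A$ collects all other weights, so that $B(h;0,A)=h$. Let $H$ be the weights of the exit head, and put

$$x=(h,A,H),\quad w=(W,\Delta A,\Delta H),\quad \varphi(x,w)=\big(B(h;W,A),\,A+\Delta A,\,H+\Delta H\big).$$

The parameter $\theta$ holds the embedding, $A_0$ and $H_0$. This is an invertible linear change of the usual parameters. A penalty on $w_k$ acts on the output projections and on the layer-to-layer increments of the other weights, as in Haber and Ruthotto [2017].

If $\sum_k|w_k|\le r$, then $A_k$ and $H_k$ stay bounded. By Gronwall's inequality so does $h_k$, provided that $|B(h;W,A)-h|\le c_r|W|(1+|h|)$. Hence Assumption 2.1 holds for fully connected and convolutional ResNets of constant width with GELU, softplus or tanh activations. It also holds for pre-LayerNorm transformers with these activations and the usual positive constant in the normalization.

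### 2.2 Turnpikes and Conservation of Energy

An optimal control problem has a turnpike if its solutions stay near a steady regime for most of the horizon [Trélat and Zuazua, 2015]. Consider the continuous-time system $\dot x=f(x)w$ with running cost $\gamma L(x)+\lambda|w|+\frac\mu2|w|^2$. The Hamiltonian is constant along every Pontryagin extremal, whether or not the extremal is optimal. The term $\lambda|w|$ is homogeneous of degree one and cancels, which leaves

$$\tfrac\mu2|w(t)|^2-\gamma L(x(t))=\text{const}. \tag{2}$$

So the loss has nearly the same value at all times at which the control is small, and it is higher when the control is large. If the cost is bounded, then so is $\int|w|$, and the control can be large only for a bounded time. This is a turnpike.

A network with discrete layers has no exact invariant of this kind. Moreover, its exit weights must be small or decaying for the objective to stay bounded as $N$ grows. Any discretization error in (2) is then divided by a small number. The main work is to find a discrete form of (2) that survives this division.

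## 3 Turnpike Theory for Stationary Points

Section 3.1 states the training problem and Section 3.2 the main theorem. Section 3.3 applies the theorem to gradient descent and test data.

### 3.1 Regularized Joint Training

For $N\ge2$, $0<\lambda\le1$ and $\mu>0$, we minimize

$$J(\theta,w)=\sum_{k=1}^{N-1}\gamma_kL_k+L_N+\sum_{k=0}^{N-1}\Big(\lambda|w_k|+\frac\mu2|w_k|^2\Big). \tag{3}$$

The regularizer combines weight decay with a group lasso over blocks [Wen et al., 2016]. It treats all layers alike.

**Definition 3.1 (Admissible weights).** Put $\tau_k=k\sqrt{\gamma_k/\mu}$. The exit weights are *admissible* if they are positive and nonincreasing, $\sum_k\gamma_k\le1$, the sequence $\tau_k$ is nondecreasing, and $\tau_{N-1}\ge1$. For $i=0,1,\dots$, the $i$-th *stage* is the set of $k\in\{1,\dots,N-1\}$ with $i\le\tau_k<i+1$.

Backpropagation computes the adjoint states and the gradients of the loss terms:

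$$p_N=\nabla\ell(x_N),\quad p_k=\partial_x\varphi(x_k,w_k)^\top p_{k+1}+\gamma_k\nabla\ell(x_k),\quad g_k=\mathbb E\big[\partial_w\varphi(x_k,w_k)^\top p_{k+1}\big]. \tag{4}$$

**Definition 3.2 (Approximate stationarity).** A point is *$\delta$-stationary* if for each $k$ there is a vector $s_k$ with $|s_k|\le1$, $\langle s_k,w_k\rangle=|w_k|$ and

$$|g_k+\lambda s_k+\mu w_k|\le\delta .$$

Every local minimizer is $0$-stationary, and the condition can be checked with one backward pass.

Fix a bound $J_0\ge1$ on the objective and put $\rho=J_0/\lambda$. Then $J\le J_0$ implies $\sum_k|w_k|\le\rho$. At the identity initialization $w=0$ we have $J\le2\max\ell(V(u,\theta),y)$, so one $J_0$ serves for all $N$ and $\mu$.

Let $\Omega$ be a closed ball containing all states reachable with $\sum_k|w_k|\le2\rho$. Let $S\ge1$ bound the following quantities:

- the diameter of $\Theta$ and the first two derivatives of $V$;
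- the loss $\ell$ and its first two derivatives on $\Omega$;
- the first four derivatives of $\varphi$ on $\Omega\times\{|w|\le2\rho\}$.

Throughout, $\mu_0$ and all constants written $C$ depend only on $(J_0,\lambda,S)$. In particular, they do not depend on $N$, $\mu$, the exit weights or the training set.

### 3.2 Turnpikes at Stationary Points

**Theorem 3.3 (Turnpike without optimality).** *Let Assumption 2.1 hold. There are constants $\mu_0$ and $C$ with the following property. Let $\mu\ge\mu_0$, let the weights be admissible, and let $(\theta,w)$ be any $\gamma_{N-1}^{3/2}$-stationary point with $J\le J_0$. Then there is a level $L_*$ such that the following hold.*

*(i) Speed limit. With $\gamma_0:=\gamma_1$, we have $|w_k|\le C\sqrt{\gamma_k/\mu}$ for $0\le k<N$.*

*(ii) Energy law. For $1\le k<N$,*

$$\frac{\mu|w_k|^2}{4\gamma_k}-C\sqrt{\gamma_k}\;\le\;L_k-L_*\;\le\;\frac{\mu|w_k|^2}{\gamma_k}+\frac C{\tau_k},$$

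*and $L_N\ge L_*-C\sqrt{\gamma_{N-1}}$.*

*(iii) Loss turnpike. For $1\le k\le N/2$,*

$$\frac1k\sum_{j=k}^{2k-1}L_j\;\le\;\min_{k\le l\le N}L_l+\frac C{\tau_k}.$$

*(iv) Bounded number of exceptions. For every $\varepsilon\in(0,1]$, at most $C/\varepsilon$ stages contain an exit with $|L_k-L_*|>\varepsilon$.*

*Proof sketch.* We subtract the stationarity conditions of two neighboring blocks and test the difference against their average. The mismatch between the two blocks produces terms of third order in the weights. These are as large as the effect of an exit, but they telescope, so they can be absorbed into a corrected kinetic energy $K_k\approx\frac\mu2|w_k|^2$.

A further error arises where the group lasso switches a block on or off. Testing in the radial direction bounds it by the second difference of the loss. The result is

$$\gamma_k(L_k-L_{k-1})-\epsilon_k\;\le\;K_k-K_{k-1}\;\le\;\gamma_k(L_{k+1}-L_k)+\epsilon_k .$$

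Since $\sum_k|w_k|\le\rho$, some late block is nearly idle, and summing from that block gives (i). In turn, (i) makes $\epsilon_k/\gamma_k$ summable, which gives (ii). By (ii), a poor exit is followed by a large block, and the bound on $\sum_k|w_k|$ allows only few of those. Appendix A contains the complete proof. ∎

With a single training sample, Theorem 3.3 applies to any smooth discrete-time control system for which the zero input leaves every state fixed. For networks, two choices of weights are of particular interest.

**Corollary 3.4 (Decaying and uniform weights).** *In the setting of Theorem 3.3, let $\varepsilon\in(0,1]$.*

*(a) Let $\gamma_k=ck^{-\alpha}$ with $1<\alpha<2$ and $0<c\le1-1/\alpha$. Then some exit at depth at most $2\lceil(C\mu/(c\varepsilon^2))^{1/(2-\alpha)}\rceil$ has a loss at most $\varepsilon$ above that of every deeper exit. This depth does not depend on $N$.*

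*(b) Let $\gamma_k=1/N$. Then all but $C\sqrt{\mu N}/\varepsilon$ exits satisfy $L_k\le\min_{1\le l\le N}L_l+\varepsilon$.*

*Proof.* For (a), take the smallest $k$ with $C/\tau_k\le\varepsilon$. If $2k\le N$, apply (iii). Otherwise the final exit qualifies.

For (b), each stage has at most $\sqrt{\mu N}+1$ elements, and (ii) gives $\min_lL_l\ge L_*-C/\sqrt N$. If $C/\sqrt N\le\varepsilon/2$, apply (iv) with $\varepsilon/2$. Otherwise the claimed bound exceeds $N$ once its constant is large enough. ∎

In case (b), the intermediate exits together weigh about as much as the final output. Püttschneider et al. [2026] use this balance for their deepest network. For $\gamma=1/N$, their bound on the number of poor exits grows linearly in $N$, even at a global minimizer.

### 3.3 Reaching and Exiting the Turnpike

The proximal gradient method for (3), with step size $\eta$, is

$$\theta\leftarrow\Pi_\Theta(\theta-\eta\nabla_\theta J),\qquad w_k\leftarrow\operatorname{shrink}_{\eta\lambda}\big((1-\eta\mu)w_k-\eta g_k\big). \tag{5}$$

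Here $\Pi_\Theta$ is the projection onto $\Theta$ and $\operatorname{shrink}_t(z)=(1-t/|z|)_+z$. Suppose now that the training set consists of $n$ independent samples from an arbitrary distribution. Let $R_k$ be the expected loss of exit $k$ on a fresh sample.

**Theorem 3.5 (Gradient descent finds a test turnpike).** *Let Assumption 2.1 hold, and let $\mu\ge\mu_0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, the following holds for every depth $N$ and all admissible weights.*

*Run (5) with $\eta=1/(C_1N+\mu)$ from any point with $J\le J_0$, where $C_1$ is a suitable constant. All iterates satisfy $J\le J_0$, and all but at most $C(N+\mu)\gamma_{N-1}^{-3}$ of them are $\gamma_{N-1}^{3/2}$-stationary. Each such iterate satisfies the conclusions of Theorem 3.3 and, for all $1\le k\le N/2$,*

$$\frac1k\sum_{j=k}^{2k-1}R_j\;\le\;\min_{k\le l\le N}R_l+\frac C{\tau_k}+C\sqrt{\frac{P+\log(2/\zeta)}n}. \tag{6}$$

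*The right-hand side also bounds $R_{\hat\jmath}$, where $\hat\jmath$ is the exit with the smallest training loss among $k,\dots,2k-1$.*

The proof is in Appendix B. The number $P$ counts the parameters of the embedding and of one block, so the sample size need not grow with the depth.

For the cross-entropy loss, (6) also controls confidence-based exiting. Let $0<T<1/2$. A sample with loss at most $T$ assigns probability at least $1-T$ to its label. By Markov's inequality, a fresh sample passes the max-probability threshold $1-T$ at exit $\hat\jmath$, and is classified correctly there, with probability at least $1-R_{\hat\jmath}/T$.

It remains to bound the level $L_*$ itself.

**Proposition 3.6 (Level of the turnpike).** *Every $\gamma_{N-1}^{3/2}$-stationary iterate in Theorem 3.5 has the following properties.*

*(a) Let $J^{\rm e}$ be the end-to-end objective of the starting point, that is, (3) without the intermediate losses. Then $L_*\le J^{\rm e}+S\sum_k\gamma_k+C\sqrt{\gamma_{N-1}}$.*

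*(b) Let $G=\nabla_w\,\mathbb E\,\ell(\varphi(x_N,w))|_{w=0}$ be the gradient with respect to one additional block. Then $|G|\le\lambda':=\lambda+C\sqrt{\mu\gamma_{N-1}}$.*

*(c) Suppose that the state contains logits $z\in\mathbb R^d$ and fixed features $\psi(u)$, and that $\ell$ is a convex function of $z$ alone. Suppose also that $w$ contains a matrix $W$ which, when the rest of $w$ is zero, only adds $W(z,\psi(u))$ to $z$. Then for every matrix $U$,*

$$L_*\le\mathbb E\,\ell(U\psi(u))+\lambda'\sqrt{d+|U|^2}+C\sqrt{\gamma_{N-1}} .$$

The proof is in Appendix C. By (a), joint training with small decaying exit weights turns a network trained end to end into one whose early exits nearly match its objective value. For both families of weights in Corollary 3.4, $\lambda'$ tends to $\lambda$ as $N$ grows. So (b) and (c) show that strong weight decay does not stop a deep network from learning.

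## 4 Examples

We now examine which features of (3) are responsible for the turnpike.

### 4.1 Can the Turnpike Start Earlier?

The speed limit implies, for every architecture and every dataset,

$$|L_k-L_0|\le C\sum_{j<k}\sqrt{\gamma_j/\mu}.$$

For the weights in Corollary 3.4, the right-hand side is at most a constant multiple of $\tau_k$, where the constant also depends on $\alpha$. No stationary point with $J\le J_0$ makes progress while $\tau_k$ is small. By Theorem 3.3, every such point has reached its turnpike once $\tau_k$ is large. Thus $\tau_k$ is the correct measure of depth. In particular, the order $\sqrt{\mu N}$ in Corollary 3.4(b) is sharp whenever some exit improves on $L_0$ by a fixed amount larger than $\varepsilon$.

The same bound shows that the exits, and not the regularizer, move the work to the front. For the very weak supervision $\gamma_k=\mu/(N-1)^2$, it gives $|L_k-L_0|\le Ck/N$.

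### 4.2 Can We Drop a Penalty?

Without either penalty, even local minimizers can fail to have a turnpike. Both examples use $\varphi(x,w)=x+w$ and $x_0=0$, with a smooth loss that does not depend on $N$.

**Proposition 4.1 (Local minima without a turnpike).**

*(a) Let $\mu=0$ and $0\le\lambda\le1/4$. There is a loss on $\mathbb R$ such that, for every $N$ and all positive exit weights, (3) has a local minimizer with $J\le J|_{w=0}$, $L_1=\dots=L_{N-1}=1$ and $L_N\le1/64$.*

*(b) Let $\lambda=0$ and $\mu>0$. There is a loss on $\mathbb R^2$ such that, for infinitely many $N$ and all positive weights with $\sum_k\gamma_k\le1$, (3) has a local minimizer with $J\le J|_{w=0}$, $L_k=1$ for all $k<N/10$, and $\min_kL_k\le5/8$.*

The proof is in Appendix C. Part (a) with $\lambda=0$ concerns the unregularized joint objective. For that objective, global near-optimality cannot in general be replaced by local optimality.

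## 5 Related Work

**Early-Exit Neural Networks.** Lee et al. [2015] analyzed deep supervision under strong convexity assumptions, and Kaya et al. [2019] documented that late layers often add nothing to a prediction. Huang et al. [2018] proved loss decay along the depth when blocks are trained one at a time under a weak learning condition. There, later exits do not influence earlier blocks. Guo et al. [2026] give PAC-Bayesian generalization bounds for early-exit networks in terms of the exit distribution, without addressing what training produces. Marion [2023] obtained depth-independent generalization bounds for ResNets whose weights vary regularly with depth. Lemma B.1 is a covering argument in the same spirit.

**Optimal Control for Deep Learning.** Turnpikes for networks with a stage cost were established by Esteve et al. [2020], Faulwasser et al. [2021], Püttschneider and Faulwasser [2024], Jha and George [2026] and Püttschneider et al. [2026]. These results concern optimal or nearly optimal solutions.

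The closest result is that of Esteve-Yagüe and Geshkovski [2023]. For neural ODEs with an $L^1$ penalty and bounded controls, they show that global minimizers run at full speed up to a stopping time and rest afterwards. The use of the $L^1$ penalty as a cost that is invariant under changes of speed comes from their work. Their proof rescales time to construct a competitor, and so it requires global optimality and continuous depth. Turnpike analyses based on the optimality system typically use hyperbolicity at a steady state [Trélat and Zuazua, 2015; Sakamoto and Zuazua, 2019], which we do not assume.

Constancy of the Hamiltonian is classical. Owhadi [2020] used it to show that minimizers of $L^2$-regularized ResNets with a terminal loss have nearly constant weight norms across layers. Jacot and Kaiser [2024] used a conserved Hamiltonian to study leaky ResNets. The correction in our kinetic energy is the first correction term of the modified vector field from backward error analysis [Hairer et al., 2006]. To our knowledge, the two-sided energy inequality with exits and a nonsmooth penalty is new, as is the turnpike for all stationary points that it implies.

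## 6 Conclusion

For the regularized joint objective, the turnpike follows from first-order stationarity and a bound on the objective. It is therefore a property of the networks that gradient descent returns, for any data and any smooth residual architecture, and it persists on test data. The energy law also makes a testable prediction: the excess loss of an exit is comparable to $\mu|w_k|^2/\gamma_k$, up to errors of order $1/\tau_k$.

It remains open whether unregularized gradient descent from a standard initialization avoids local minima like those of Proposition 4.1. An answer has to use the training trajectory, since stationarity alone does not suffice.

## Overview of Appendix

- Appendix A: the energy inequality and the proof of Theorem 3.3.
- Appendix B: the proof of Theorem 3.5.
- Appendix C: the proofs of Propositions 3.6 and 4.1.
- Appendix D: scope and limitations.

## A Turnpike Analysis of Stationary Points

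We work under the hypotheses of Theorem 3.3 and write $a_k=|w_k|$, so that $\sum_ka_k\le\rho$. Constants in $O(\cdot)$ follow the same convention as $C$. The threshold $\mu_0\ge4$ is chosen larger than finitely many such constants, none of which depends on $\mu$.

Since $\varphi(x,0)=x$, for $x\in\Omega$ and $|w|\le2\rho$ we have

$$|\varphi(x,w)-x|\le S|w|,\qquad\|\partial_x\varphi-I\|\le S|w|,\qquad\|\partial_x^2\varphi\|\le S|w|. \tag{7}$$

Together with (4), this gives

$$|L_{k+1}-L_k|\le S^2a_k,\qquad|p_k|\le2Se^{S\rho}. \tag{8}$$

### A.1 Expansion of Two Neighboring Blocks

Denote the Taylor coefficients of the block at $w=0$ by

$$f_w=\partial_w\varphi(\cdot,0)w,\qquad q_{v,w}=\tfrac12\partial_w^2\varphi(\cdot,0)[v,w],\qquad c_w=\tfrac16\partial_w^3\varphi(\cdot,0)[w,w,w].$$

These are vector fields on the state space, and a prime denotes their derivative in the state. Define

$$\kappa_w=q_{w,w}-\tfrac12f_w'f_w .$$

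Fix $1\le k<N$ and one sample. In this subsection and the next we write

$$x=x_{k-1},\quad v=w_{k-1},\quad w=w_k,\quad a=|v|+|w|,\quad\Delta=w-v,\quad\bar w=\tfrac12(v+w).$$

Vector fields without an argument are evaluated at $x$. Let $\Psi(v,w)=\varphi(\varphi(x,v),w)$, and let $D=\partial_v\Psi-\partial_w\Psi$, evaluated at $(v,w)$. The matrix $D$ measures the effect of shifting weight from the second block to the first.

**Lemma A.1 (Shifting weight between blocks).**

*(a) For every vector $e$, we have $|De|\le Ca|e|$.*

*(b) If $|e|=1$ and one of $v,w$ is a multiple of $e$, then $|De|\le C(|\Delta|+a^2)$.*

*(c) We have $D\bar w=\partial_x\varphi(x_k,w)\,\kappa_v(x_{k-1})-\kappa_w(x_k)+O(a^2|\Delta|+a^4)$.*

*Proof.* The Taylor polynomial of degree three of $\Psi$ at $(0,0)$ is

$$x+\big[f_v+f_w\big]+\big[q_{v,v}+q_{w,w}+f_w'f_v\big]+\big[c_v+c_w+f_w'q_{v,v}+\tfrac12f_w''(f_v,f_v)+q_{w,w}'f_v\big].$$

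The fourth derivatives of $\Psi$ are bounded by $C$ on the segment from $(0,0)$ to $(v,w)$. The linear bracket contributes nothing to $D$. Hence

$$De=D_2e+D_3e+O(a^3|e|),\qquad D_2e=-2q_{\Delta,e}+f_w'f_e-f_e'f_v,$$

where $D_3e=O(a^2|e|)$ comes from the cubic bracket. Since $a\le\rho$, this proves (a).

If $w$ is a multiple of $e$, then $f_w'f_e=f_e'f_w$, so $f_w'f_e-f_e'f_v=f_e'f_\Delta$. If $v$ is a multiple of $e$, the same difference equals $f_\Delta'f_e$. In both cases $|D_2e|\le C|\Delta|$, which proves (b).

For (c), bilinearity gives the exact identity

$$D_2\bar w=-(q_{w,w}-q_{v,v})+\tfrac12(f_w'f_w-f_v'f_v)=\kappa_v-\kappa_w .$$

The expression $D_3\bar w$ is a homogeneous cubic in $(v,w)$, so replacing $v$ by $w$ in it costs $O(a^2|\Delta|)$. At $v=w$, a term of the cubic bracket with degree $i$ in $v$ and degree $j$ in $w$ contributes $i-j$ times its value. The contributions of $c_v$ and $c_w$ cancel, and what remains is

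$$f_w'q_{w,w}+\tfrac12f_w''(f_w,f_w)-q_{w,w}'f_w=f_w'\kappa_w-\kappa_w'f_w .$$

Therefore

$$D\bar w=(\kappa_v+f_w'\kappa_w)-(\kappa_w+\kappa_w'f_w)+O(a^2|\Delta|+a^4). \tag{9}$$

We have $\partial_x\varphi(x_k,w)=I+f_w'+O(a^2)$, $\kappa_v=O(a^2)$ and $\kappa_w-\kappa_v=O(a|\Delta|)$. So the first parenthesis in (9) equals $\partial_x\varphi(x_k,w)\kappa_v$ up to the stated error. Next, $x_k-x=f_w+O(|\Delta|+a^2)$, and the first two derivatives of $\kappa_w$ are $O(a^2)$ on $\Omega$. So the second parenthesis equals $\kappa_w(x_k)$ up to the same error. ∎

### A.2 The Energy Inequality

For $0\le k<N$, define the corrected kinetic energy

$$K_k=\frac\mu2a_k^2+\mathbb E\big[p_{k+1}\cdot\kappa_{w_k}(x_k)\big].$$

By (8), the correction is $O(a_k^2)$. For $\mu\ge\mu_0$ we therefore have

$$\tfrac\mu4a_k^2\le K_k\le\mu a_k^2 . \tag{10}$$

**Lemma A.2 (Energy inequality).** *For $1\le k<N$, put $\nu_k=(a_{k-1}+a_k)^2+\gamma_k$ and $\epsilon_k=C(a_{k-1}+a_k)\nu_k^{3/2}$. Then*

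$$\gamma_k(L_k-L_{k-1})-\epsilon_k\;\le\;K_k-K_{k-1}\;\le\;\gamma_k(L_{k+1}-L_k)+\epsilon_k .$$

*Proof.* If $v=w=0$, all terms vanish, so assume $a>0$. Write $\gamma=\gamma_k$, $\nu=\nu_k$ and $\Delta s=s_k-s_{k-1}$. We repeatedly use $a+\gamma\le2\sqrt\nu$.

Define the linear form $\sigma(e)=\mathbb E[\nabla\ell(x_k)\cdot f_e]$. Taylor's formula at $x_k$ gives

$$L_{k+1}-L_k=\sigma(w)+O(a^2),\qquad L_k-L_{k-1}=\sigma(v)+O(a^2). \tag{11}$$

By (4) and the chain rule,

$$\langle g_{k-1}-g_k,e\rangle=\mathbb E[p_{k+1}\cdot De]+\gamma\,\mathbb E\big[\nabla\ell(x_k)\cdot\partial_w\varphi(x,v)e\big].$$

Both stationarity residuals are at most $\gamma^{3/2}$. Subtracting the two stationarity conditions thus yields, for every vector $e$,

$$\mu\langle\Delta,e\rangle+\lambda\langle\Delta s,e\rangle=\mathbb E[p_{k+1}\cdot De]+\gamma\sigma(e)+O\big((\gamma a+\gamma^{3/2})|e|\big). \tag{12}$$

*Step 1: the direction changes slowly.* By (12) and Lemma A.1(a), $|\mu\Delta+\lambda\Delta s|\le C(a+\gamma)$. Moreover,

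$$\langle\Delta,\Delta s\rangle=(|w|-\langle w,s_{k-1}\rangle)+(|v|-\langle v,s_k\rangle)\ge0.$$

Hence $\lambda|\Delta s|\le|\mu\Delta+\lambda\Delta s|$, and so $|\Delta s|\le C(a+\gamma)$.

*Step 2: the radial test.* Put $t=\big||w|-|v|\big|$ and $b=1-\langle s_k,s_{k-1}\rangle\ge0$. Let $e=s_k$ if $|w|\ge|v|$, and $e=-s_{k-1}$ otherwise. Then $|e|=1$, and the larger of $v,w$ is a multiple of $e$. From $w=|w|s_k$ and $v=|v|s_{k-1}$ we obtain

$$\Delta=te+\min(|v|,|w|)\,\Delta s,\qquad\langle\Delta s,e\rangle=b,\qquad|\langle\Delta s,\bar w\rangle|=\tfrac12tb . \tag{13}$$

These identities also hold when one of $v,w$ is zero. In particular $\langle\Delta,e\rangle\ge t$, and Step 1 gives $|\Delta-te|\le Ca(a+\gamma)$. Inserting this $e$ into (12) and using Lemma A.1(b), we get

$$\mu t+\lambda b\le\gamma\sigma(e)+Ct+C\big(a(a+\gamma)+\gamma^{3/2}\big).$$

For $\mu\ge\mu_0$ the term $Ct$ is absorbed on the left, so

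$$\tfrac\mu2t+\lambda b\le\gamma\sigma(e)+C\big(a(a+\gamma)+\gamma^{3/2}\big). \tag{14}$$

This implies $t\le C\nu$, and therefore

$$|\Delta|\le C\nu. \tag{15}$$

Now multiply (14) by $t$. Use $t\le C\nu$ for the first error term and $t\le a$ for the second. This gives $\lambda tb\le\gamma\,\sigma(te)+Ca\nu^{3/2}$. By (11),

$$\sigma(te)=\sigma(\Delta)+O(a(a+\gamma))=L_{k+1}-2L_k+L_{k-1}+O(a(a+\gamma)).$$

With the last identity in (13), we conclude that

$$\lambda|\langle\Delta s,\bar w\rangle|\le\frac\gamma2(L_{k+1}-2L_k+L_{k-1})+Ca\nu^{3/2}. \tag{16}$$

*Step 3: the midpoint test.* By (4), $\partial_x\varphi(x_k,w)^\top p_{k+1}=p_k-\gamma\nabla\ell(x_k)$. Lemma A.1(c) and (15) then give

$$\mathbb E[p_{k+1}\cdot D\bar w]=\mathbb E[p_k\cdot\kappa_v(x_{k-1})]-\mathbb E[p_{k+1}\cdot\kappa_w(x_k)]+O(a^2\nu).$$

Take $e=\bar w$ in (12). Since $\langle\Delta,\bar w\rangle=\frac12(|w|^2-|v|^2)$, the definition of $K_k$ and (11) give

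$$K_k-K_{k-1}+\lambda\langle\Delta s,\bar w\rangle=\frac\gamma2(L_{k+1}-L_{k-1})+O(a\nu^{3/2}).$$

Bounding $\lambda\langle\Delta s,\bar w\rangle$ from above and from below by (16) yields the two inequalities. ∎

### A.3 Proof of Theorem 3.3

Put $E_k=K_k/\gamma_k$ for $0\le k<N$, and $E^*=\max_kE_k$. Since $\tau_k$ is nondecreasing,

$$\gamma_i\le(j/i)^2\gamma_j\qquad\text{for }1\le i\le j<N. \tag{17}$$

In particular, $\gamma_{k-1}\le4\gamma_k$ for all $k\ge1$.

**Part (i).** By (10),

$$(a_{k-1}+a_k)^2\le\tfrac8\mu(K_{k-1}+K_k)\le40\gamma_kE^*/\mu .$$

So $\nu_k\le\gamma_k(1+40E^*/\mu)$, and also $\nu_k\le\rho^2+1$. We sum Lemma A.2, using (8), $\sum_ka_k\le\rho$ and the monotonicity of the weights. For $0\le i<j<N$ this gives

$$|K_j-K_i|\le C\gamma_i(1+E^*/\mu). \tag{18}$$

There are at least $N/3$ indices in $[N/2,N-1]$, so one of them, say $l$, has $a_l\le3\rho/N$. As $\tau_{N-1}\ge1$,

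$$K_l\le9\rho^2\mu/N^2\le9\rho^2\gamma_{N-1}.$$

Compare any index $k$ with $l$ by means of (18). If $k>l$, use $\gamma_l\le4\gamma_k$, which follows from (17). In all cases $K_k\le C\gamma_k(1+E^*/\mu)$. Thus $E^*\le C(1+E^*/\mu)$, and for $\mu\ge2C$ we get $E^*\le2C$. With (10), this proves (i).

We record a consequence. Since $0\le E_k\le C$, (10) gives

$$E_k\le C\sqrt{E_k}\le Ca_k\sqrt{\mu/\gamma_k}=C\,\frac{k\,a_k}{\tau_k}\qquad(1\le k<N). \tag{19}$$

**Part (ii).** For $1\le i\le N-2$, we have

$$E_{i+1}-E_i=\frac{K_{i+1}-K_i}{\gamma_{i+1}}+F_i,\qquad F_i=\Big(\frac{\gamma_i}{\gamma_{i+1}}-1\Big)E_i .$$

By (17), the factor in $F_i$ lies in $[0,3/i]$. So (19) gives $0\le F_i\le Ca_i/\tau_i$, and hence

$$0\le\sum_{i\ge k}F_i\le C/\tau_k .$$

By (i), $\nu_i\le C\gamma_i$. It follows that

$$\sum_{i>k}\frac{\epsilon_i}{\gamma_i}\le C\sum_{i>k}(a_{i-1}+a_i)\sqrt{\gamma_i}\le C\sqrt{\gamma_k}.$$

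Divide Lemma A.2 at index $i$ by $\gamma_i$ and sum over $k<i<N$. The losses telescope:

$$L_{N-1}-L_k-C\sqrt{\gamma_k}\;\le\;E_{N-1}-E_k-\sum_{i\ge k}F_i\;\le\;L_N-L_{k+1}+C\sqrt{\gamma_k}.$$

By (i) and (8), both $|L_N-L_{N-1}|$ and $|L_{k+1}-L_k|$ are at most $C\sqrt{\gamma_k}$. Define $L_*=L_{N-1}-E_{N-1}$. Then

$$L_k-L_*=E_k+\sum_{i\ge k}F_i+O(\sqrt{\gamma_k}). \tag{20}$$

Finally, $k\gamma_k\le\sum_i\gamma_i\le1$ and $\mu\ge1$ imply $\sqrt{\gamma_k}\le1/\tau_k$. So (10) and (20) prove (ii) for $k<N$. The bound for $L_N$ follows from the one for $L_{N-1}$.

**Part (iii).** By (ii), $\min_{l\ge k}L_l\ge L_*-C/\tau_k$. For $k\le j<2k$, (19) and (20) give

$$L_j-L_*\le C(ka_j+1)/\tau_k .$$

Average over $j$ and use $\sum_ja_j\le\rho$.

**Part (iv).** We have $\tau_1\le\frac12$ and $\tau_{k+1}-\tau_k\le\sqrt{\gamma_k/\mu}\le\frac12$. Consider a stage $I$ with number $i\ge1$ that is not the last nonempty stage. Its first element has $\tau_k<i+\frac12$, and the index after its last element has $\tau_k\ge i+1$. Hence

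$$\sum_{k\in I}\sqrt{\gamma_k/\mu}\ge\tfrac12 . \tag{21}$$

Let $C_2$ be the constant in (ii), and suppose $i\ge4C_2/\varepsilon$. Then both error terms in (ii) are at most $\varepsilon/4$ on $I$. An exceptional exit in $I$ must therefore have $L_k>L_*+\varepsilon$. If there is one, then one of two cases occurs.

- We have $\sum_{k\in I}a_k\ge\varepsilon/(2S^2)$.
- Otherwise, (8) shows that all exits in $I$ have $L_k\ge L_*+\varepsilon/2$. Then (ii) gives $a_k\ge\frac12\sqrt{\varepsilon\gamma_k/\mu}$ on $I$, and (21) gives $\sum_{k\in I}a_k\ge\sqrt\varepsilon/4$.

In both cases $\sum_{k\in I}a_k\ge\varepsilon/(4S^2)$, so there are at most $4S^2\rho/\varepsilon$ such stages. The stages left out of this argument number at most $4C_2/\varepsilon+2$. ∎

## B Gradient Descent and Test Data

We need derivative bounds that hold at every depth. Let $Z$ be the convex set of parameters with $\theta\in\Theta$ and $\sum_k|w_k|\le2\rho$. Move along a line in $Z$ with velocity $(\dot\theta,\dot w)$, and put $r=|\dot\theta|+\sum_k|\dot w_k|$. Then $|\dot x_0|\le Sr$ and $|\ddot x_0|\le Sr^2$. By (7),

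$$|\dot x_{k+1}|\le(1+Sa_k)|\dot x_k|+S|\dot w_k|,$$

$$|\ddot x_{k+1}|\le(1+Sa_k)|\ddot x_k|+Sa_k|\dot x_k|^2+2S|\dot x_k||\dot w_k|+S|\dot w_k|^2 .$$

Gronwall's inequality gives

$$|\dot x_k|\le Cr,\qquad|\ddot x_k|\le Cr^2 . \tag{22}$$

### B.1 Depth-Independent Uniform Convergence

**Lemma B.1 (Uniform convergence).** *With probability at least $1-\zeta$, simultaneously for all depths $k$ and all parameters with $\sum_{j<k}|w_j|\le\rho$,*

$$|R_k-L_k|\le C\sqrt{(P+\log(2/\zeta))/n}.$$

*Proof.* Fix $0<\varepsilon\le1$. Scan the blocks from left to right. Close the current group just before a block that would raise the sum of its norms above $\varepsilon$. Each group is then a single block or has total norm at most $\varepsilon$. Any two consecutive groups have total norm above $\varepsilon$, so there are at most $m=\lfloor2\rho/\varepsilon\rfloor+1$ groups.

The function $\varphi(\varphi(x,v),w)-\varphi(x,v+w)$ vanishes when $v=0$ or $w=0$, and its mixed second derivative is bounded. It is therefore $O(|v||w|)$. Within each group, merge the blocks one at a time by adding their parameters. Merging does not increase the total norm. Absorbing $w_j$ changes the following state by at most $C\varepsilon|w_j|$, and by (7) the remaining blocks amplify this change by at most $e^{S\rho}$. All merges together change $x_k$ by at most $C\varepsilon$, uniformly in the input.

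Pad the merged network with zero blocks to length $m$. Round each block to an $(\varepsilon/m)$-net of the ball of radius $\rho$, and round $\theta$ to an $\varepsilon$-net of $\Theta$. The total norm stays at most $2\rho$. By (22), the final state changes by at most $C\varepsilon$ again.

Consider now the class of all functions $(u,y)\mapsto\ell(x_k,y)$. At scale $C\varepsilon$ in the supremum norm, the logarithm of its covering number is at most

$$Pm\log(3\rho m/\varepsilon)+P\log(3S/\varepsilon)\le CP\varepsilon^{-1}\log(2/\varepsilon).$$

We use the standard consequence of Dudley's entropy bound and the bounded differences inequality [Wainwright, 2019, Chapters 4 and 5]. For a class of $[0,S]$-valued functions with covering numbers $\mathcal N(\varepsilon)$ in the supremum norm, with probability at least $1-\zeta$, all empirical means differ from their expectations by at most a universal constant times

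$$n^{-1/2}\Big(\int_0^S\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+S\sqrt{\log(2/\zeta)}\Big).$$

In our case the integral is at most $C\sqrt P$. ∎

### B.2 Proof of Theorem 3.5

We follow the usual analysis of the proximal gradient method [Beck, 2017] and check that the iterates stay in $Z$. Write $z=(\theta,w)$ and $J=\Phi+Q$, where $Q=\lambda\sum_k|w_k|$.

By (22) and $r^2\le(N+1)|\dot z|^2$, the gradient of $\Phi$ is Lipschitz on $Z$ with constant $CN+\mu$. By (8), $|g_k|\le C$ whenever $J\le J_0$. Choose $C_1$ at least as large as both of these constants.

Suppose $J(z)\le J_0$, and let $z^+$ be the next iterate. Since $\eta\mu\le1$ and $\rho\ge1$,

$$\sum_k|w_k^+|\le\rho+\eta NC_1\le2\rho .$$

So the segment from $z$ to $z^+$ lies in $Z$. The point $z^+$ minimizes the $(1/\eta)$-strongly convex function

$$z'\mapsto\langle\nabla\Phi(z),z'-z\rangle+\tfrac1{2\eta}|z'-z|^2+Q(z')$$

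subject to $\theta'\in\Theta$. Comparing with $z'=z$ gives

$$Q(z)\ge Q(z^+)+\langle\nabla\Phi(z),z^+-z\rangle+|z^+-z|^2/\eta .$$

Together with the Lipschitz bound on $\nabla\Phi$, this yields

$$J(z^+)\le J(z)-|z^+-z|^2/(2\eta).$$

By induction, all iterates satisfy $J\le J_0$.

The optimality condition for $z^+$ shows that its stationarity residuals can be taken to be the $w$-components of

$$\nabla\Phi(z^+)-\nabla\Phi(z)-(z^+-z)/\eta .$$

This vector has norm at most $2|z^+-z|/\eta$. If $z^+$ is not $\delta$-stationary, the step has therefore lowered $J$ by at least $\eta\delta^2/8$. This can happen at most $8J_0/(\eta\delta^2)$ times. Taking $\delta=\gamma_{N-1}^{3/2}$ gives the stated count.

Theorem 3.3 applies to all other iterates. Part (iii) bounds the average training loss of the exits $k,\dots,2k-1$, and hence also $L_{\hat\jmath}$. Applying Lemma B.1 on both sides gives (6) and the bound on $R_{\hat\jmath}$. ∎

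## C Level of the Turnpike and Counterexamples

**Proof of Proposition 3.6.** By Theorem 3.3(ii), $L_*\le L_N+C\sqrt{\gamma_{N-1}}$.

(a) The objective does not increase along the run. So $L_N$ is at most the initial value of $J$, which is at most $J^{\rm e}+S\sum_k\gamma_k$.

(b) Stationarity gives $|g_{N-1}|\le\lambda+\mu a_{N-1}+\gamma_{N-1}^{3/2}$. The vector $G$ is obtained from $g_{N-1}$ by replacing $\partial_w\varphi(x_{N-1},w_{N-1})$ with $\partial_w\varphi(x_N,0)$. Hence $|G-g_{N-1}|\le Ca_{N-1}$. Now apply Theorem 3.3(i).

(c) The $W$-component of $G$ is $G_W=\mathbb E[\nabla\ell(z_N)\,(z_N,\psi(u))^\top]$. By convexity,

$$L_N-\mathbb E\,\ell(U\psi(u))\le\mathbb E\big[\nabla\ell(z_N)\cdot(z_N-U\psi(u))\big]=\langle G_W,[\,I,-U\,]\rangle\le\lambda'\sqrt{d+|U|^2}.\qquad∎$$

**Proof of Proposition 4.1.** Write $\Gamma=\sum_k\gamma_k$.

(a) Choose a smooth $\ell\ge0$ with $\ell(x)=1+x^2$ for $|x|\le\frac14$ and $\ell(x)=(x-1)^2$ for $|x-1|\le\frac14$. Consider the path with $x_k=0$ for $k<N$ and $x_N=1-\lambda/2$. Every nearby path has $L_k\ge1$ for $k<N$ and $\sum_k|w_k|\ge x_N$. Its objective therefore satisfies

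$$J\ge\Gamma+(x_N-1)^2+\lambda x_N\ge\Gamma+\lambda-\lambda^2/4 .$$

The chosen path attains equality, so it is a local minimizer. Its objective is below $J|_{w=0}=\Gamma+1$, and $L_N=\lambda^2/4\le1/64$.

(b) Put $z_i=(4i,4i^2)$ for $i\ge1$. Let $\beta$ be smooth and nonincreasing, with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. Define

$$\ell(x)=1-\sum_i\beta(|x-z_i|^2).$$

This loss equals $1$ outside disjoint unit wells around the points $z_i$.

Fix $j\ge2$, and let $\Lambda$ be the line through $0$ and $z_j$. For $i\ne j$, the distance from $z_i$ to $\Lambda$ is

$$\frac{4i|j-i|}{\sqrt{1+j^2}}\ge\frac{4(j-1)}{\sqrt{1+j^2}}>\frac32 .$$

Let $N=\lceil2\mu|z_j|^2\rceil$, and minimize $J$ over all paths in $\Lambda$. A minimizer exists because $\mu>0$. A path within distance $\frac12$ of $\Lambda$ meets no well other than the $j$-th. Projecting such a path onto $\Lambda$ increases neither a loss nor a step length. The minimizer on $\Lambda$ is therefore a local minimizer in $\mathbb R^2$.

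The path that moves to $z_j$ in $N$ equal steps has $J\le\Gamma+\frac14$. So the minimizer satisfies $J\le\Gamma+\frac14<J|_{w=0}$. It follows that $(1+\Gamma)\min_kL_k\le\Gamma+\frac14$, which gives $\min_kL_k\le\frac58$.

Finally, if $L_k<1$, then $|x_k|>|z_j|-1$. By the Cauchy–Schwarz inequality,

$$\frac{\mu(|z_j|-1)^2}{2k}\le J\le2 .$$

Hence $k\ge\mu(|z_j|-1)^2/4$, which exceeds $N/10$ for all large $j$. ∎

## D Scope and Limitations

The results concern the regularized objective (3) with exit weights of bounded sum. Proposition 4.1 shows that they fail if either penalty is removed.

The threshold $\mu_0$ and the constants can be large. In Theorem 3.3 they are polynomial in $J_0$, $1/\lambda$, $S$ and the size $\max_k\mathbb E|p_k|$ of the backpropagated gradients. The last quantity can be measured on a trained network, but the worst-case bound (8) is exponential in $SJ_0/\lambda$. The iteration count is polynomial in the depth, not independent of it.

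The turnpike level need not be the globally optimal loss, and Proposition 3.6 states what we prove about it. The theorem allows a bounded number of excursions from the turnpike at any depth, including one at the end of the network. It compares exits within one network and does not assert that networks of different depths learn the same representations.

The proof uses four derivatives of the block and the same block type at all depths. It does not cover ReLU activations, batch normalization, or changes of resolution within the network.
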